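# A Cube-Root Law for Contracting with a Slightly Misspecified Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much revenue a principal loses in a fixed contracting environment when the agent's model is misspecified by $\epsilon$ in Kullback-Leibler divergence. We show that the worst-case loss under Berk-Nash equilibrium is of order $\epsilon^{1/3}$, although an agent who holds a single belief, and so never learns, costs only $O(\epsilon^{1/2})$. In generic environments with any number of actions and a nonzero optimal contract, the loss is asymptotically $(\kappa\Gamma^2\epsilon)^{1/3}$, where $\Gamma$ is an explicit function of the classical optimal contract and its shadow prices. The constant $\kappa$ is either $6$ or $27/2$, and adding a strictly dominated action can change it from the first value to the second. We give an explicit contract that attains $27/2$ without knowledge of the agent's beliefs, and prove that no such contract does better. After a training period, this contract gives the same guarantee against a myopic Bayesian learner with high probability, whether or not his action frequencies converge. No dynamic contract improves the exponent.

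## 1 Introduction

An optimal contract leaves the agent indifferent between the action the principal wants and some actions she does not want. Its performance therefore depends on what the agent believes about actions he is not supposed to take. A worker on a bonus scheme soon learns what effort pays, but he sees what shirking pays only by shirking. If his model of the job is slightly wrong, the beliefs that best explain his experience may be much further from the truth on the actions he rarely tries.

Li and Oikonomou (2024) study contract design for such an agent, using the Berk-Nash equilibrium of Esponda and Pouzo (2016). They call the agent $\epsilon$-misspecified if one of the beliefs he entertains is within divergence $\epsilon$ of the truth for every action. For each $\epsilon>0$, they construct an environment in which this lowers the optimal revenue by a factor of at least $1.81$. That environment changes with $\epsilon$: its classical optimal contract makes a payment of order $1/\epsilon$ on an outcome with probability of order $\epsilon$. They leave open how to design robust contracts, and how to treat three or more actions, where learning may fail to converge.

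We ask the question that faces a principal in one given environment. How fast does her loss vanish with $\epsilon$, and which features of the environment determine it?

The natural guess is $\sqrt\epsilon$, since a divergence of $\epsilon$ moves probabilities by about that much. For an agent with a single belief, this bound is valid. With two beliefs the loss can already be of order $\epsilon^{1/3}$. Suppose that the second belief is exact about the intended action and overrates the pay from shirking by $\delta$. Its divergence on shirking is about $\delta^2$. It therefore explains the data better than the nearly correct belief until the agent shirks about an $\epsilon/\delta^2$ fraction of the time. The principal must either pay an extra $\delta$ or tolerate that much shirking, and the two costs balance at $\delta=\epsilon^{1/3}$.

Our main result is that $1/3$ is the exact exponent, and we determine the constant. The worst-case loss is
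$$
(1+o(1))\,(\kappa\Gamma^2\epsilon)^{1/3},\qquad \Gamma=\sum_b\lambda_b\,\sigma_b\sqrt{d_b}.
$$
The sum runs over the deviations $b$ whose incentive constraints bind at the classical optimum. Here $\lambda_b$ is the shadow price of the constraint, $\sigma_b$ is the standard deviation of pay under $b$, and $d_b$ is the revenue lost when $b$ is taken. The constant $\kappa$ is $27/2$ if some action with a slack constraint would tempt a sufficiently optimistic agent, and $6$ otherwise. An action that plays no role in the classical problem can thus raise the loss by $31\%$.

The constant $27/2$ is attained by a contract that uses no information about the agent other than $\epsilon$. It gives each binding constraint a safety margin proportional to $\epsilon^{1/3}\sigma_b\sqrt{d_b}$. Its guarantee also holds along the paths of a Bayesian learner with any number of actions, unless he almost abandons the intended action. An initial training period makes that exception exponentially unlikely. Finally, a principal who knows the agent's beliefs and rewrites the contract every period still loses $\Omega(\epsilon^{1/3})$ in the worst case.

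### 1.1 Related Work

The model and the notion of $\epsilon$-misspecification are those of Li and Oikonomou (2024), which is the closest earlier work. Nyarko (1991) shows that a misspecified learner's actions can cycle, and our two-belief example uses the same mechanism. Esponda et al. (2021) describe the long-run behavior of action frequencies. Frick et al. (2023) show that learning can be fragile under small misspecification. Ghosh (2024) bounds the cost of misspecification to the decision maker himself.

A second line of work makes contracts robust to small errors that are given exogenously. Carroll and Meng (2016) protect a contract against errors in the outcome probabilities by refunding a share of the profit to the agent, at a square-root cost. Dütting et al. (2021) and Bacchiocchi et al. (2025) treat approximate best responses, and Lin and Chen (2024) and Guruganesh et al. (2024) treat no-regret agents. We borrow the refund in Proposition 1. In our setting the agent's errors are endogenous, and need not be small on the actions he seldom takes.

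Other papers study incentives under different forms of disagreement. Rosenthal (2025) finds max-min contracts against rich sets of agent beliefs. Yılmaz et al. (2026) let the principal learn an agent's fixed incorrect model. In Echenique and Li (2025), the evaluator and the market are the misspecified parties. To our knowledge, no earlier work gives the rate or the constant studied here.

Several of our tools are standard. Lemma 2 is the usual expansion of a mean over a small divergence ball (see Lam, 2016). The bound on a Bayesian's cumulative forecast error in Lemma 9 is the entropy argument used for reputations by Gossner (2011). The balance between $\delta$ and $\epsilon/\delta^2$ parallels the one behind $T^{2/3}$ regret under partial monitoring (Cesa-Bianchi et al., 2006).

## 2 Preliminaries

An *environment* consists of a finite action set $A$, a finite reward set $R\subseteq\mathbb R$, costs $C(a)$, and true reward distributions $F_a\in\Delta(R)$.

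**Contracts and utilities.** A contract is a vector $P\in\mathbb R_+^R$. We write $Q\cdot P$ for its mean under a distribution $Q$. The agent's utility and the principal's revenue are
$$
V(a,P)=F_a\cdot P-C(a),\qquad U(a,P)=\sum_rF_a(r)\,(r-P(r)).
$$
We extend $U$ linearly to $\alpha\in\Delta(A)$. The classical optimum $\mathrm{OPT}$ is the maximum of $U(a,P)$ over pairs in which $a$ maximizes $V(\cdot,P)$. A pair attaining it is an *optimal pair*.

### 2.1 Beliefs and Misspecification

A *belief* is a family $B=(B_a)_{a\in A}$ of reward distributions whose divergences
$$
K_a(B)=D_{\rm KL}(F_a\,\|\,B_a)=\sum_rF_a(r)\log\frac{F_a(r)}{B_a(r)}
$$
are finite. Let $V(a,B,P)=B_a\cdot P-C(a)$ and $K(\alpha,B)=\sum_a\alpha(a)K_a(B)$. Pinsker's inequality gives
$$
\|B_a-F_a\|_1\le\sqrt{2K_a(B)}.\tag{1}
$$

The agent entertains a finite set $\mathcal B$ of beliefs. This set is *$\epsilon$-misspecified* if some $B^\circ\in\mathcal B$ has $K_a(B^\circ)\le\epsilon$ for all $a$. Its other members are unrestricted.

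#### 2.1.1 Berk-Nash Equilibrium

A belief *fits* $\alpha$ if it minimizes $K(\alpha,\cdot)$ over $\mathcal B$. For $\mu\in\Delta(\mathcal B)$, let $\bar B=\sum_B\mu(B)B$ be the mean belief. The distribution $\alpha$ is a *Berk-Nash equilibrium* under $P$ if there is a posterior $\mu$, supported on beliefs that fit $\alpha$, such that every action in the support of $\alpha$ maximizes $V(\cdot,\bar B,P)$.

If $\mathcal B$ is $\epsilon$-misspecified and $\mu$ is supported on beliefs that fit $\alpha$, convexity of the divergence gives
$$
K(\alpha,\bar B)\le\sum_B\mu(B)K(\alpha,B)\le\epsilon.\tag{2}
$$

**Definition 1 (Revenue loss).** Let $\mathrm{OPT}(\mathcal B)$ be the supremum of $U(\alpha,P)$ over contracts $P$ and their Berk-Nash equilibria $\alpha$. Then $\mathrm{Loss}(\epsilon)$ is the supremum of $\mathrm{OPT}-\mathrm{OPT}(\mathcal B)$ over $\epsilon$-misspecified sets $\mathcal B$.

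Throughout, $h=\epsilon^{1/3}$. Asymptotic notation refers to $\epsilon\to0$ with the environment fixed. In all upper bounds on the loss, it is uniform in $\mathcal B$.

#### 2.1.2 Bayesian Learning Agent

A learning agent starts from a full-support prior $\mu_0$ on $\mathcal B$. In period $t$ he plays a best response $a_t$ to his mean belief $\bar B^{t-1}$, breaking ties arbitrarily. He then observes $r_t\sim F_{a_t}$ and updates to $\mu_t(B)\propto\mu_{t-1}(B)B_{a_t}(r_t)$. We write $\alpha_t$ for the empirical distribution of $a_1,\dots,a_t$.

### 2.2 Regular Environments

For an optimal pair $(a^*,P^*)$, define the *margin* $m_a(P)=V(a^*,P)-V(a,P)$. Let $D=\{b\ne a^*:m_b(P^*)=0\}$ be the set of binding deviations, and let $S$ be the support of $P^*$. Actions outside $D\cup\{a^*\}$ are called *slack*. Every result except Lemma 4 and Proposition 1 uses the following assumption.

**Assumption 1 (Regularity).**

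1. Every $F_a$ has full support.
2. The optimal pair $(a^*,P^*)$ is unique, and $P^*\neq0$.
3. The matrix $M=(F_{a^*}(r)-F_b(r))_{b\in D,\,r\in S}$ has linearly independent rows.
4. No action $c$ has $\max_rP^*(r)-C(c)=V(a^*,P^*)$.

Apart from $P^*\ne0$, these are nondegeneracy conditions that hold for almost every choice of rewards, costs and probabilities. If the zero contract is optimal, then $\mathrm{Loss}(\epsilon)=0$, since beliefs do not affect the response to it.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The set $D$ is nonempty, $M$ is invertible, and $\min_rP^*(r)=0$. There are shadow prices $\lambda_b>0$ and a vector $\nu\ge0$, vanishing exactly on $S$, such that every contract satisfies*
$$
U(a^*,P)=\mathrm{OPT}-\sum_{b\in D}\lambda_bm_b(P)-\nu\cdot P.\tag{3}
$$

Let $\sigma_a>0$ be the standard deviation of $P^*$ under $F_a$.

**Lemma 2.** *Fix an action $a$. The following hold as $x\to0$ and $P\to P^*$.*

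*(a) Every $Q$ with $D_{\rm KL}(F_a\|Q)=x$ satisfies $|(Q-F_a)\cdot P|\le(\sigma_a+o(1))\sqrt{2x}$.*

*(b) There is a distribution $F_a^{[x]}$, not depending on $P$, with $D_{\rm KL}(F_a\|F_a^{[x]})=x$ and $(F_a^{[x]}-F_a)\cdot P=(\sigma_a+o(1))\sqrt{2x}$.*

For $b\in D$, let $d_b=\mathrm{OPT}-U(b,P^*)$. This is positive because the optimal pair is unique. Define
$$
\Gamma=\sum_{b\in D}\lambda_b\sigma_b\sqrt{d_b},\qquad \ell_1=(6\Gamma^2)^{1/3},\qquad \ell_2=\left(\tfrac{27}{2}\Gamma^2\right)^{1/3}.
$$
By the inequality of arithmetic and geometric means,
$$
\frac1p+\Gamma\sqrt{2p}\ \ge\ \ell_2\quad\text{for all }p>0,\qquad\text{with equality at }p^*=(2/\Gamma^2)^{1/3}.\tag{4}
$$

## 3 A Robust Contract for Any Number of Actions

In this section we construct a contract that depends on $\epsilon$ but not on $\mathcal B$. Let $P_\epsilon$ be the vector supported on $S$ with margins
$$
m_b(P_\epsilon)=h\,\sigma_b\sqrt{2p^*d_b}\qquad(b\in D).
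$$
It is obtained by applying $M^{-1}$ to these margins and adding the result to $P^*$. Hence $P_\epsilon=P^*+O(h)$, and $P_\epsilon$ is nonnegative for small $\epsilon$.

**Theorem 1.** *For small $\epsilon$ and every $\epsilon$-misspecified $\mathcal B$, the contract $P_\epsilon$ has a Berk-Nash equilibrium with $\alpha(a^*)=1-O(h)$. Every equilibrium with $\alpha(a^*)\ge\sqrt h$ has revenue at least $\mathrm{OPT}-(\ell_2+o(1))h$.*

The proof has two steps. First, an agent who understands $a^*$ deviates only to actions that he misjudges. Each deviation therefore uses part of the budget (2).

**Lemma 3.** *There are thresholds $\tau_b=(1-o(1))p^*d_bh^2$ for $b\in D$, and $\tau_c=\Omega(1)$ for slack $c$, with the following properties.*

*(a) If a belief $B$ has $K_{a^*}(B)\le2h^{5/2}$, and $a\ne a^*$ is a best response to $B$ under $P_\epsilon$, then $K_a(B)\ge\tau_a$.*

*(b) If $\sum_{a\ne a^*}\alpha(a)\tau_a\le\epsilon$, then $\alpha(a^*)=1-O(h)$ and $U(\alpha,P_\epsilon)\ge\mathrm{OPT}-(\ell_2+o(1))h$.*

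*Proof.* (a) By (1), the pay from $a^*$ is misjudged by $O(h^{5/4})$. Since $a$ is a best response,
$$
(B_a-F_a)\cdot P_\epsilon\ge m_a(P_\epsilon)-o(h).
$$
If $a$ is slack, the right side is $\Omega(1)$, so (1) gives $K_a(B)=\Omega(1)$. If $a=b\in D$, then either $K_b(B)\ge p^*d_bh^2$, or Lemma 2(a) applies and gives
$$
(\sigma_b+o(1))\sqrt{2K_b(B)}\ge h\sigma_b\sqrt{2p^*d_b}-o(h).
$$
In both cases $K_b(B)\ge(1-o(1))p^*d_bh^2$.

(b) The slack actions have total mass $O(h^3)$, and $\sum_{b\in D}\alpha(b)d_b\le(1+o(1))h/p^*$. By (3), we have $U(a^*,P_\epsilon)=\mathrm{OPT}-h\Gamma\sqrt{2p^*}$. A deviation to $b\in D$ costs a further $d_b+O(h)$. The total loss is at most $h(\Gamma\sqrt{2p^*}+1/p^*+o(1))$, which is $(\ell_2+o(1))h$ by (4). ∎

Second, we find an equilibrium by forcing the agent to play the intended action half of the time, and then showing that this constraint does not bind.

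**Lemma 4.** *For any $P$, $\mathcal B$ and nonempty $A^*\subseteq A$, there are $\alpha$ with $\alpha(A^*)\ge1/2$ and $\mu$ supported on beliefs that fit $\alpha$, such that every action in $\operatorname{supp}(\alpha)\setminus A^*$ is a best response to $\bar B$. If $\alpha(A^*)>1/2$, then $\alpha$ is a Berk-Nash equilibrium.*

*Proof.* Let one player choose $\alpha$ with $\alpha(A^*)\ge1/2$ to maximize $\sum_a\alpha(a)V(a,\bar B,P)$. Let another choose $\mu$ to minimize $\sum_B\mu(B)K(\alpha,B)$. This game is bilinear on polytopes, so it has a Nash equilibrium.

The first player can always move mass away from an action outside $A^*$. If $\alpha(A^*)>1/2$, he can move some mass away from any action in the support. Both claims follow. ∎

*Proof of Theorem 1.* Let $(\alpha,\mu)$ be either the pair from Lemma 4 with $A^*=\{a^*\}$, or any equilibrium with $\alpha(a^*)\ge\sqrt h$. By (2), we have $K_{a^*}(\bar B)\le h^{5/2}$. Lemma 3(a) and (2) then give $\sum_{a\ne a^*}\alpha(a)\tau_a\le\epsilon$. Lemma 3(b) gives the revenue bound and $\alpha(a^*)=1-O(h)>1/2$. In particular, the pair from Lemma 4 is an equilibrium. ∎

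The order of this bound does not need regularity. The following proposition, proved in Appendix A, also records the better rate for an agent who does not learn.

**Proposition 1.** *In every environment, $\mathrm{Loss}(\epsilon)=O(\epsilon^{1/3})$. For $\epsilon$-misspecified sets with a single belief, $\mathrm{OPT}-\mathrm{OPT}(\mathcal B)\le O(\epsilon^{1/2})$.*

## 4 The Exact Revenue Loss from Misspecification

We now determine $\mathrm{Loss}(\epsilon)$ to first order. In this benchmark the principal knows $\mathcal B$, so she might improve on $P_\epsilon$. Whether she can do so in the worst case depends on the slack actions.

**Definition 2 (Decoy).** A slack action $c$ is a *decoy* if $\max_rP^*(r)-C(c)>V(a^*,P^*)$.

In words, the agent would prefer $c$ to $a^*$ if he were sure that it earned the top payment.

**Theorem 2 (Cube-root law).** *We have $\mathrm{Loss}(\epsilon)=(1+o(1))(\kappa\Gamma^2\epsilon)^{1/3}$, where*
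$$
\kappa=\begin{cases}6&\text{if there is no decoy,}\\ 27/2&\text{if there is a decoy.}\end{cases}
$$

With two actions there is no slack action, so $\kappa=6$. For example, let $R=\{0,1\}$. Working costs $1/4$ and succeeds with probability $3/4$, while shirking is free and succeeds with probability $1/4$. The optimal bonus is $1/2$, and $\lambda=3/2$, $\sigma=\sqrt3/8$, $d=1/4$. Hence $\Gamma^2=27/1024$, and the loss is asymptotically about $0.541\,\epsilon^{1/3}$.

Now add an action that succeeds with probability $1/4$ and costs $1/8$. Shirking strictly dominates it under every contract. Nevertheless it is a decoy, and the loss rises to about $0.709\,\epsilon^{1/3}$.

### 4.1 Upper Bound without Decoys

Without a decoy, the principal can choose how often the agent deviates. Each increase in this frequency raises the divergence of the best-fitting belief, at a rate that is large whenever that belief is costly for her. The total increase is at most $\epsilon$, so the belief cannot be costly at every frequency.

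**Lemma 5.** *If there is no decoy, then $\mathrm{Loss}(\epsilon)\le(\ell_1+o(1))h$.*

*Proof.* Fix $\eta>0$, on which constants may depend. Let $\theta_b=\lambda_b\sigma_b\sqrt{d_b}/\Gamma$, so that $\sum_{b\in D}\theta_b=1$. For $u\in[\eta,\ell_1+2\eta]$, let $\alpha^u$ put mass $hu\theta_b/d_b$ on each $b\in D$ and the rest on $a^*$. Let $B$ be any belief that fits $\alpha^u$. By (2), we have $K_{a^*}(B)\le2h^3$ and $K_b(B)=O(h^2)$ for $b\in D$.

We first make $\alpha^u$ an equilibrium. For $P$ supported on $S$, the equations $V(a^*,B,P)=V(b,B,P)$, $b\in D$, form a linear system. By (1), its matrix is $M+O(h)$, and its right side is $MP^*|_S$. It therefore has a solution $P=P^*+O(h)$, which is a contract for small $\epsilon$. A slack action $c$ is not a decoy, so part 4 of Assumption 1 gives
$$
V(c,B,P)\le\max_rP(r)-C(c)<V(a^*,B,P).
$$
Thus $\alpha^u$ is an equilibrium under $P$, with posterior concentrated on $B$.

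We next bound its loss. The indifference equations and Lemma 2(a) give
$$
m_b(P)=(B_b-F_b)\cdot P-(B_{a^*}-F_{a^*})\cdot P\le\sigma_b\sqrt{2K_b(B)}+o(h).
$$
Put $q(B)=h^{-2}\sum_{b\in D}\theta_bK_b(B)/d_b$. By (3) and concavity of the square root,
$$
\mathrm{OPT}-U(\alpha^u,P)\le hu+\Gamma\sum_{b\in D}\theta_b\sqrt{2K_b(B)/d_b}+o(h)\le h\left(u+\Gamma\sqrt{2q(B)}+o(1)\right).
$$
The error is uniform in $u$ and $B$.

Suppose that $\mathrm{OPT}-\mathrm{OPT}(\mathcal B)\ge(\ell_1+3\eta)h$. For small $\epsilon$, every belief that fits $\alpha^u$ must then satisfy
$$
q(B)\ge\frac{(\ell_1+2\eta-u)^2}{2\Gamma^2}.
$$
The function $\phi(u)=\min_BK(\alpha^u,B)/\epsilon$ is continuous and piecewise linear, with values in $[0,1]$. On a piece where $B$ fits, its slope is
$$
h^{-2}\sum_{b\in D}\frac{\theta_b}{d_b}\big(K_b(B)-K_{a^*}(B)\big)=q(B)-O(h).
$$
Integrating over $[\eta,\ell_1+2\eta]$ gives $1\ge(\ell_1+\eta)^3/(6\Gamma^2)-O(h)$. Since $\ell_1^3=6\Gamma^2$, this is false for small $\epsilon$. As $\eta$ was arbitrary, the lemma follows. ∎

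### 4.2 Lower Bounds

Set $d_c=1$ for slack actions, and measure the amount of deviation by
$$
u(\alpha)=h^{-1}\sum_{a\ne a^*}\alpha(a)d_a.
$$
For fixed $k,p\ge0$, define the belief $B[k,p]$ of *slope* $p$ by
$$
B[k,p]_{a^*}=F_{a^*}^{[k\epsilon]},\qquad B[k,p]_a=F_a^{[k\epsilon+pd_ah^2]}\quad(a\ne a^*).
$$
It satisfies
$$
K(\alpha,B[k,p])=\epsilon\,\big(k+p\,u(\alpha)\big).\tag{5}
$$
By Lemma 2(b), for $b\in D$, as $\epsilon\to0$ and $P\to P^*$,
$$
V(a^*,B[k,p],P)-V(b,B[k,p],P)=m_b(P)-h\sigma_b\sqrt{2pd_b}+o(h).\tag{6}
$$
Each set constructed below contains $B^\circ=B[1,0]$, and is therefore $\epsilon$-misspecified. The next lemma, proved in Appendix B, describes the near-optimal equilibria of such sets.

**Lemma 6.** *Let $\mathcal B$ consist of $B^\circ$ and beliefs $B[k,p]$ from a fixed finite list with $p>0$. Optionally, for one fixed slack action $c$, the beliefs other than $B^\circ$ may have their distribution for $c$ replaced by one of larger divergence. Along a sequence $\epsilon\to0$, let $(\alpha,\mu)$ be an equilibrium under $P$ with $U(\alpha,P)\ge\mathrm{OPT}-o(1)$.*

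*(a) We have $P\to P^*$ and $\alpha(a^*)\to1$. Eventually no slack action other than $c$ is played.*

*(b) If no replacement is made, or if $\alpha(c)=o(h)$, then*
$$
\mathrm{OPT}-U(\alpha,P)\ge\sum_{b\in D}\lambda_bm_b(P)+(1-o(1))\,h\,u(\alpha)-o(h).
$$

*(c) If all beliefs in the support of $\mu$ have slope at least $p$, then $m_b(P)\ge h\sigma_b\sqrt{2pd_b}-o(h)$ for $b\in D$. Hence $\sum_b\lambda_bm_b(P)\ge h\Gamma\sqrt{2p}-o(h)$.*

In the next two proofs we take, for each $\epsilon$, a contract and an equilibrium with revenue within $\epsilon$ of $\mathrm{OPT}(\mathcal B)$. Values of $\epsilon$ at which this revenue is below $\mathrm{OPT}-\ell_2h$ need no argument. Along the remaining values, Lemma 6 applies.

The first instance makes the integral in Lemma 5 tight.

**Instance 1.** Fix an integer $J\geq1$. Let $\psi(u)=1-(1-u/\ell_1)^3$ on $[0,\ell_1]$. For $j=0,\dots,J$, let $k_j+p_ju$ be the tangent to $\psi$ at $u_j=j\ell_1/J$. Take $\mathcal B=\{B[k_j,p_j]:0\le j\le J\}$.

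Here $p_j=(\ell_1-u_j)^2/(2\Gamma^2)$, and $k_j\ge\psi(0)=0$ by concavity. The last belief is $B^\circ$.

**Lemma 7.** *In Instance 1, $\mathrm{OPT}-\mathrm{OPT}(\mathcal B)\ge(\ell_1-\ell_1/J-o(1))h$.*

*Proof.* Let $j$ be the largest index in the support of $\mu$. If $j\ge1$, tangent $j-1$ is steeper than tangent $j$ and is no higher at $u_{j-1}$. It is therefore strictly lower at every $u<u_{j-1}$. By (5), it follows that $u(\alpha)\ge u_j-\ell_1/J$. This also holds for $j=0$.

Every belief in the support has slope at least $p_j$, and $\Gamma\sqrt{2p_j}=\ell_1-u_j$. Parts (b) and (c) of Lemma 6 give the claim. ∎

A decoy removes the common budget that drives Lemma 5. In the next instance the agent tries the decoy with a frequency of order at most $\epsilon$. This costs the principal almost nothing directly. However, that frequency selects a different wrong belief for each level of deviation, and each of these beliefs can spend almost the entire budget.

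**Instance 2.** Let $c$ be a decoy. Choose rewards $r^+$ and $r^-$ at which $P^*$ is maximal and zero, respectively. The divergence from $F_c$ to $(1-\omega)F_c+\omega\delta_{r^\pm}$ increases continuously from $0$ to $\infty$ as $\omega$ ranges over $[0,1)$. For $z>0$, let $B^\pm[k,p,z]$ agree with $B[k,p]$ except at $c$, where it is the mixture of this form with divergence $K_c(B[k,p])+z$.

Because $c$ is a decoy, we can fix $Z,\gamma>0$ such that
$$
V(c,B^+[k,p,z],P^*)\ge V(a^*,P^*)+\gamma\qquad\text{whenever }z\ge Z.
$$
Fix $\beta\in(0,1)$. Choose $p_0$ with $\Gamma\sqrt{2\beta p_0}\ge\ell_2$, and put $p_j=\beta^jp_0$ and $z_j=2^jZ$. Choose $J$ with $\beta/p_J\ge\ell_2$. The set $\mathcal B$ consists of $B^\circ$ and
$$
B_j^+=B^+[0,\,p_j,\,z_j],\qquad B_j^-=B^-[\beta(1-\beta),\,\beta p_j,\,\beta z_j]\qquad(0\le j\le J).
$$

**Lemma 8.** *In Instance 2, $\mathrm{OPT}-\mathrm{OPT}(\mathcal B)\ge(\beta^4\ell_2-o(1))h$.*

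*Proof.* By Lemma 6(a), we have $P\to P^*$. Hence, for small $\epsilon$, every $B_j^+$ strictly prefers $c$ to $a^*$. Since $c$ is slack, $B^\circ$ and every $B_j^-$ strictly prefer $a^*$ to $c$.

Write $u=u(\alpha)$, $v=\alpha(c)/\epsilon$, $w_j=p_ju+z_jv$ and $w=\min_jw_j$. The values of $K(\alpha,\cdot)/\epsilon$ at $B^\circ$, $B_j^+$ and $B_j^-$ are, respectively,
$$
1,\qquad w_j,\qquad\beta(1-\beta)+\beta w_j.
$$

*Case 1: $w<\beta$.* Only beliefs $B_j^+$ fit $\alpha$, so $a^*$ is not a best response. This contradicts $\alpha(a^*)\to1$.

*Case 2: $w>\beta$.* No belief $B_j^+$ fits $\alpha$, so $c$ is not played and $v=0$. Thus $u=w/p_J>\ell_2$. Lemma 6 with $p=0$ gives a loss of at least $(\ell_2-o(1))h$.

*Case 3: $w=\beta$.* Here $v\le1/Z$, so $\alpha(c)=o(h)$ and Lemma 6(b) applies. The beliefs that fit are the $B_j^\pm$ with $w_j=\beta$. Let $j$ be the largest such index. All beliefs that fit then have slope at least $p=\beta p_j$.

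If $j=0$, the choice of $p_0$ and Lemma 6 give the claim. If $j\ge1$, then
$$
w_j\le w_{j-1}=p_ju/\beta+z_jv/2,
$$
which gives $z_jv\le2p_ju(1/\beta-1)$. Therefore
$$
\beta=w_j\le p_ju\,\frac{2-\beta}{\beta}\le\frac{p_ju}{\beta^2},
$$
and so $u\ge\beta^4/p$. By (4), we have $u+\Gamma\sqrt{2p}\ge\beta^4\ell_2$, and Lemma 6 gives the claim. ∎

*Proof of Theorem 2.* Without a decoy, combine Lemmas 5 and 7, letting $\epsilon\to0$ and then $J\to\infty$. With a decoy, combine Theorem 1 and Lemma 8, letting $\epsilon\to0$ and then $\beta\to1$. ∎

### 4.3 Optimality of the Robust Contract

When there is a decoy, Theorem 2 shows that knowing $\mathcal B$ has no first-order value in the worst case. When the principal does not know $\mathcal B$, the contract $P_\epsilon$ is optimal to first order with or without a decoy. The proof is in Appendix B.

**Theorem 3.** *Fix $\ell<\ell_2$. For small $\epsilon$ and every contract $P$, there is an $\epsilon$-misspecified set of at most two beliefs for which every Berk-Nash equilibrium under $P$ has revenue below $\mathrm{OPT}-\ell h$.*

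## 5 Revenue from a Learning Agent

With three or more actions, the frequencies $\alpha_t$ need not converge (Li and Oikonomou, 2024). In this section we show that the guarantee of $P_\epsilon$ does not require convergence. We say that the agent is *trained for $N$ periods* if he is made to play $a^*$ in periods $1,\dots,N$, updating as usual, and chooses freely afterwards.

**Theorem 4.** *Let $\epsilon$ be small, let $\mathcal B$ be $\epsilon$-misspecified, and offer $P_\epsilon$ in every period. Almost surely, either $\limsup_t\alpha_t(a^*)\le2\sqrt h$ or*
$$
\liminf_{t\to\infty}U(\alpha_t,P_\epsilon)\ge\mathrm{OPT}-(\ell_2+o(1))h.\tag{7}
$$
*If the agent is trained for $N$ periods and $N$ is large, then (7) holds with probability at least $1-e^{-\gamma N}$. The constant $\gamma>0$ and the threshold for $N$ may depend on $\epsilon$, $\mathcal B$ and the prior. The $o(1)$ term is uniform in $\mathcal B$ and the prior.*

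Without training, the first alternative cannot be excluded even under correct specification. Suppose that $a_0$ is the unique cheapest action, and $\mathcal B=\{F,B\}$ with $B_a=F_{a_0}$ for all $a$. Under any fixed contract, an agent with enough prior mass on $B$ plays $a_0$ forever, and his posterior never moves. This is a self-confirming trap in the sense of Fudenberg and Levine (1993).

The proof replaces (2) by two bounds that hold along learning paths. They are proved in Appendix C.

**Lemma 9.** *Fix an $\epsilon$-misspecified set $\mathcal B$, a prior, and $\xi>0$. There is $\gamma>0$ such that, for all large $N$ and any history-dependent rule for choosing actions, the following hold for all $t\ge N$ with probability at least $1-e^{-\gamma N}$.*

*(a) Every $B$ with $K(\alpha_t,B)\ge\min_{B'}K(\alpha_t,B')+\xi$ has $\mu_t(B)\le\xi$.*

*(b) $\sum_{i\le t}K_{a_i}(\bar B^{i-1})\le(\epsilon+\xi)t$.*

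*In particular, almost surely both hold for all large $t$.*

*Proof of Theorem 4.* By convexity, Lemma 9(a) implies
$$
K(\alpha_t,\bar B^t)\le\epsilon+\xi+\xi\,|\mathcal B|\max_{a,B}K_a(B).
$$
Fix $\xi\le\epsilon$ small enough that the right side is at most $2\epsilon$. Call a time $T$ *good* if $\alpha_T(a^*)\ge2\sqrt h$ and both parts of Lemma 9 hold for all $t\ge T$.

Let $T$ be good. If $i>T$ and $\alpha_{i-1}(a^*)\ge\sqrt h$, then $K_{a^*}(\bar B^{i-1})\le2h^{5/2}$. For such $i$, Lemma 3(a) gives
$$
a_i\ne a^*\quad\Longrightarrow\quad K_{a_i}(\bar B^{i-1})\ge\tau_{a_i}.\tag{8}
$$

We claim that $\alpha_t(a^*)\ge\sqrt h$ for all $t\ge T$. Otherwise, let $t$ be the first time this fails. The number of plays of $a^*$ never decreases, so $t>2T$. Implication (8) holds for $T<i\le t$, and every threshold is $\Omega(h^2)$. By Lemma 9(b), only $O(h)t$ of these periods have $a_i\ne a^*$. Hence $\alpha_t(a^*)\ge1/2-O(h)>\sqrt h$, a contradiction.

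So (8) holds for all $i>T$. Almost surely, Lemma 9(b) holds eventually for every rational $\xi>0$. On this event, every limit point $\alpha$ of $(\alpha_t)$ satisfies $\sum_{a\ne a^*}\alpha(a)\tau_a\le\epsilon$. Lemma 3(b) gives (7).

Finally, if $\limsup_t\alpha_t(a^*)>2\sqrt h$, then almost surely there are arbitrarily late good times. With $N$ periods of training, $T=N$ is good with probability at least $1-e^{-\gamma N}$. ∎

A principal might hope to do better by adjusting the contract as the agent learns. Our last theorem, proved in Appendix C, shows that this cannot improve the exponent. As before, the agent is myopic and updates only on rewards.

**Theorem 5.** *There is $\gamma>0$ such that, for small $\epsilon$ and $\mathcal B=\{B^\circ,B[0,1]\}$, the following holds. For any prior, any finite training period, and any randomized rule choosing $P_t$ from past actions and rewards, almost surely*
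$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}U(a_t,P_t)\le\mathrm{OPT}-\gamma\,\epsilon^{1/3}.
$$

## 6 Conclusions and Discussions

In a fixed regular environment, misspecification of size $\epsilon$ costs the principal asymptotically $(\kappa\Gamma^2\epsilon)^{1/3}$ in the worst case. The cost exceeds the size of the agent's modeling error because he can fit the actions he takes at the expense of those he avoids. One explicit adjustment to the classical contract gives the best first-order protection available without knowing his beliefs, and its guarantee survives nonconvergent learning.

Two questions remain. For dynamic contracts, we have determined the exponent but not the best constant. For degenerate environments, Proposition 1 gives an upper bound, but we have not classified the exponents that occur.

## References

Bacchiocchi, F., Gan, J., Castiglioni, M., Marchesi, A., and Gatti, N. (2025). Contract design under approximate best responses. *International Conference on Machine Learning*. arXiv:2502.15523.

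Carroll, G. and Meng, D. (2016). Locally robust contracts for moral hazard. *Journal of Mathematical Economics*, 62:36–51.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3):562–580.

Dütting, P., Roughgarden, T., and Talgam-Cohen, I. (2021). The complexity of contracts. *SIAM Journal on Computing*, 50(1):211–254.

Echenique, F. and Li, A. (2025). Implicit incentive provision with misspecified learning: Theory and application to discrimination. arXiv:2512.01129.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84(3):1093–1130.

Esponda, I., Pouzo, D., and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 195:105260.

Frick, M., Iijima, R., and Ishii, Y. (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies*, 90(2):781–814.

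Fudenberg, D. and Levine, D. K. (1993). Self-confirming equilibrium. *Econometrica*, 61(3):523–545.

Ghosh, A. (2024). Robust comparative statics with misspecified Bayesian learning. arXiv:2407.17037.

Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press.

Gossner, O. (2011). Simple bounds on the value of a reputation. *Econometrica*, 79(5):1627–1641.

Guruganesh, G., Kolumbus, Y., Schneider, J., Talgam-Cohen, I., Vlatakis-Gkaragkounis, E.-V., Wang, J. R., and Weinberg, S. M. (2024). Contracting with a learning agent. arXiv:2401.16198.

Lam, H. (2016). Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 41(4):1248–1275.

Li, Y. and Oikonomou, A. (2024). Dynamics and contracts for an agent with misspecified beliefs. arXiv:2405.20423.

Lin, T. and Chen, Y. (2024). Generalized principal-agent problem with a learning agent. arXiv:2402.09721.

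Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory*, 55(2):416–427.

Rosenthal, M. (2025). Simple incentives and diverse beliefs. Manuscript.

Yılmaz, E., Tłuczek, J., Villin, V., and Dimitrakakis, C. (2026). Contracting with an agent under model mismatch. arXiv:2610.23402.

## A Missing Proofs for Preliminaries and Robust Contracts

**Proof of Lemma 1.** The contract $P^*$ is the unique minimizer of $F_{a^*}\cdot P$ subject to $P\ge0$ and $m_a(P)\ge0$ for all $a\ne a^*$. It is therefore a vertex, so the columns of $M$ are independent. The rows are independent by assumption. Hence $M$ is invertible and $|D|=|S|\ge1$. Subtracting a constant from a contract preserves its margins, so $\min_rP^*(r)=0$.

Every solvable linear program has an optimal primal-dual pair in which an inequality has a positive multiplier exactly when it is tight (Goldman and Tucker, 1956). Since the primal solution is unique, this gives
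$$
F_{a^*}=\sum_{b\in D}\lambda_b(F_{a^*}-F_b)+\nu
$$
with the stated signs. Taking the inner product with $P-P^*$ gives (3). ∎

**Proof of Lemma 2.** Put $y=Q/F_a-1$, and take expectations under $F_a$. Then $\mathbb Ey=0$. By (1) and full support, $\|y\|_\infty=O(\sqrt x)$. Therefore
$$
x=\mathbb E[y-\log(1+y)]=\left(\tfrac12+o(1)\right)\mathbb Ey^2,\qquad (Q-F_a)\cdot P=\operatorname{Cov}(y,P).
$$
The Cauchy–Schwarz inequality gives (a).

For (b), take $y=s(P^*-F_a\cdot P^*)/\sigma_a$. For small $x$, the intermediate value theorem gives $s\ge0$ at which the divergence equals $x$. Then $s=(1+o(1))\sqrt{2x}$ and $\operatorname{Cov}(y,P)=s(\sigma_a+o(1))$. ∎

**Proof of Proposition 1.** Fix an optimal contract $P^*$. Let $A^*$ be the set of best responses to it that give revenue $\mathrm{OPT}$. For small $s>0$, consider the contract
$$
P^s(r)=(1-s)P^*(r)+s\,(r-\min R).
$$
It satisfies $V(a,P^s)=V(a,P^*)+sU(a,P^*)-s\min R$. An action outside $A^*$ either is not a best response to $P^*$ or has revenue below $\mathrm{OPT}$. Hence there is $\gamma>0$ such that, for small $s$,
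$$
V(a,P^s)-V(b,P^s)\ge\gamma s\qquad(a\in A^*,\ b\notin A^*).
$$
Also, $U(a,P^s)\geq\mathrm{OPT}-O(s)$ for $a\in A^*$.

If $\mathcal B$ has a single belief, then (1) shows that it misjudges every action by $O(\sqrt\epsilon)$. Taking $s$ to be a large multiple of $\sqrt\epsilon$ puts every best response in $A^*$. This proves the second claim.

For general $\mathcal B$, take $s=h$ and the pair $(\alpha,\mu)$ from Lemma 4. Some $a\in A^*$ has mass at least $1/(2|A|)$. By (1) and (2), its pay is misjudged by $O(h^{3/2})$. Every $b\notin A^*$ in the support is a best response, so its pay is overrated by at least $\gamma h/2$. Thus $K_b(\bar B)=\Omega(h^2)$ by (1), and $\alpha(b)=O(h)$ by (2). It follows that $\alpha(A^*)=1-O(h)$. So $\alpha$ is an equilibrium, and its revenue is at least $\mathrm{OPT}-O(h)$. ∎

## B Missing Proofs for Revenue Losses

**Proof of Lemma 6.** (a) Revenue is bounded below and every $F_a$ has full support, so the contracts are bounded. Let $(\alpha^\infty,P^\infty)$ be the limit of any convergent subsequence.

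Suppose that $\alpha^\infty(a^*)<1$. Then $u(\alpha)\to\infty$, so by (5), eventually only $B^\circ$ fits $\alpha$. Since $B^\circ\to F$, the limit $\alpha^\infty$ is supported on true best responses to $P^\infty$. Its revenue is at least $\mathrm{OPT}$, so each of these responses forms an optimal pair with $P^\infty$. This contradicts uniqueness.

Hence $\alpha(a^*)\to1$, and $a^*$ is eventually a best response to $\bar B$. All beliefs converge to $F$ on $D\cup\{a^*\}$, so $m_b(P^\infty)\ge0$ for $b\in D$. Since $U(a^*,P^\infty)\ge\mathrm{OPT}$, identity (3) forces these margins to vanish and $P^\infty$ to be supported on $S$. As $M$ is invertible, $P^\infty=P^*$. A slack action other than $c$ is evaluated with error $o(1)$, so it is eventually not a best response.

(b) We have
$$
\mathrm{OPT}-U(\alpha,P)=\mathrm{OPT}-U(a^*,P)+\sum_{a\ne a^*}\alpha(a)\big(U(a^*,P)-U(a,P)\big).
$$
By (3), the first difference is at least $\sum_b\lambda_bm_b(P)$. For $b\in D$, we have $U(a^*,P)-U(b,P)\to d_b$. The slack actions have total mass $o(h)$, and so $\sum_{b\in D}\alpha(b)d_b=hu(\alpha)-o(h)$. The claim follows.

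(c) Equation (6) is unaffected by a replacement at $c$. Average it over $\mu$, and use that $a^*$ is a best response. ∎

**Proof of Theorem 3.** Suppose the claim fails. Then, along a sequence $\epsilon\to0$, there are contracts $P$ that have an equilibrium with revenue at least $\mathrm{OPT}-\ell h$ for every $\epsilon$-misspecified set of at most two beliefs. Let
$$
s=\min_{b\in D}\frac{m_b(P)}{h\sigma_b\sqrt{2d_b}},\qquad\text{so that}\qquad\sum_b\lambda_bm_b(P)\ge\sqrt2\,\Gamma sh.
$$
Apply Lemma 6 to $\mathcal B=\{B^\circ\}$. It gives $P\to P^*$, $s\ge-o(1)$ and $\sqrt2\Gamma s\le\ell+o(1)$. Passing to a subsequence, we may assume $s\to s_0\in[0,\infty)$.

Now fix $p>s_0^2$, and apply Lemma 6 to $\mathcal B=\{B^\circ,B[0,p]\}$. By (6), the belief $B[0,p]$ strictly prefers some $b\in D$ to $a^*$. Since $a^*$ is played, $B^\circ$ must fit $\alpha$. By (5), this means $u(\alpha)\ge1/p$. Lemma 6(b) then gives
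$$
\ell\ge\sqrt2\,\Gamma s_0+1/p.
$$
Let $p$ decrease to $s_0^2$. If $s_0=0$, the right side tends to infinity. Otherwise its limit is at least $\ell_2$, by (4). Both cases contradict $\ell<\ell_2$. ∎

## C Missing Proofs for Learning Agents

**Proof of Lemma 9.** Define
$$
X_t(B)=\sum_{i\le t}\log\frac{F_{a_i}(r_i)}{B_{a_i}(r_i)},\qquad X_t=\sum_{i\le t}\log\frac{F_{a_i}(r_i)}{\bar B^{i-1}_{a_i}(r_i)}.
$$
Bayes' rule gives $\mu_t(B)\propto\mu_0(B)e^{-X_t(B)}$ and $e^{-X_t}=\sum_B\mu_0(B)e^{-X_t(B)}$.

The processes $X_t(B)-tK(\alpha_t,B)$ and $X_t-\sum_{i\le t}K_{a_i}(\bar B^{i-1})$ are martingales. Their increments are bounded, because $\mathcal B$ is finite and its beliefs have full support. Apply the Azuma–Hoeffding inequality, with a union bound over these martingales and over $t\ge N$. For large $N$, with probability at least $1-e^{-\gamma N}$, all of them are at most $\xi t/4$ in absolute value for every $t\ge N$.

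On this event, a belief $B$ as in (a) has
$$
\mu_t(B)\le\frac{e^{-\xi t/2}}{\min_{B'}\mu_0(B')}\le\xi
$$
when $N$ is large. For (b), we have $X_t\le X_t(B^\circ)-\log\mu_0(B^\circ)$. Hence, for large $N$,
$$
\sum_{i\le t}K_{a_i}(\bar B^{i-1})\le\epsilon t+\xi t/2-\log\mu_0(B^\circ)\le(\epsilon+\xi)t.\qquad∎
$$

**Proof of Theorem 5.** Consider a posterior with weight $\pi$ on $B[0,1]$, a contract $P$, and a best response $a$. We claim that, for some $\gamma_0>0$ and uniformly in $(\pi,P,a)$ as $\epsilon\to0$,
$$
\mathrm{OPT}-U(a,P)\ge\gamma_0\ \text{ if }a\ne a^*,\qquad\quad \mathrm{OPT}-U(a,P)\ge\sqrt2\,\Gamma\pi h-o(h)\ \text{ always.}\tag{9}
$$
A sequence violating either bound has a subsequence with $U(a,P)\ge\mathrm{OPT}-o(1)$. Along it the contracts are bounded and both beliefs converge to $F$. Every limit point of $(a,P)$ is therefore an optimal pair. Hence $a=a^*$ eventually, and $P\to P^*$. Averaging (6) gives $m_b(P)\ge\pi h\sigma_b\sqrt{2d_b}-o(h)$, and (3) gives the second bound. So no violating sequence exists.

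By (5), the two beliefs have divergences $\epsilon$ and $\epsilon\,u(\alpha_t)$ at time $t$. Apply Lemma 9(a) with $\xi=\epsilon/2$. Almost surely, for all large $t$,
$$
u(\alpha_t)\le1/2\quad\Longrightarrow\quad\mu_t(B[0,1])\ge1/2.
$$

Fix a large $T$. The training periods do not affect the limit, and by (9) every later period has loss at least $-o(h)$.

If $u(\alpha_T)>1/4$, then at least $hT/(4\max_{a\neq a^*}d_a)$ periods have $a_t\ne a^*$. Each loses at least $\gamma_0$.

Otherwise, since $t\,u(\alpha_t)$ is nondecreasing, we have $u(\alpha_t)\le1/2$ for all $t\in[T/2,T]$. Each period following such a $t$ loses at least $\Gamma h/\sqrt2-o(h)$.

In both cases the average loss is at least $\gamma h$, for a constant $\gamma>0$ that depends only on the environment. ∎
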